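\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}

\title[Typical and Unlucky Runs]{Typical and Unlucky Runs: Matching Complexity Bounds for Randomized Iterative Methods}
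\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Randomized iterative solvers are usually analyzed through their mean error, although they are usually run only once. We study the number of iterations needed to reach accuracy $\epsilon$ with probability $1-\delta$ on a given problem. For the randomized Kaczmarz, Gauss--Seidel and sketch-and-project methods, we give a formula for this number in terms of the weights and condition numbers of subsystems. When $\delta\le\epsilon$, the formula is correct up to universal constants for every matrix.

For larger $\delta$, the question becomes whether a typical run can be much faster than the mean. We prove a converse to the Strohmer--Vershynin bound for the standard randomized Kaczmarz method. Outside a thin set of matrices, that bound gives the almost sure rate up to a constant, and the formula holds for all $\epsilon$ and $\delta$. After a Gaussian perturbation of an arbitrary matrix, both hold up to a logarithmic factor. Damping does not remove the exceptions. For every step size in $(0,1)$, we construct block Kaczmarz iterations whose mean error decays arbitrarily slowly, while almost every run converges at nearly the fastest rate that the step size permits.
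\end{abstract}

\maketitle

\section{Introduction}

The randomized Kaczmarz (RK) method solves a consistent system $\mA\vx=\ve{b}$ by projecting onto one equation at a time, choosing the row $\va_i$ with probability $\|\va_i\|^2/\|\mA\|_F^2$. For $\mA\in\R^{m\times n}$ of full column rank, Strohmer and Vershynin~\cite{SV} proved that the errors $\ve{e}_k=\vx_k-\vx^*$ satisfy
\begin{equation}\label{eq:SV}
\E\|\ve{e}_k\|^2\le(1-\lambda(\mA))^k\|\ve{e}_0\|^2,\qquad \lambda(\mA):=\frac{\smin^2(\mA)}{\|\mA\|_F^2}.
\end{equation}
Anderson, Collins, Haddock, Lok and Rebrova~\cite{ACHLR} asked how far a single run can stray from this average. They obtained variance bounds and confidence intervals from tensor moments, observed that Markov's inequality is hard to beat, and asked how their tensor parameters depend on $\mA$. Our aim is to find upper and lower bounds that match on the problem at hand.

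Throughout, $\ve{e}_k=\mY_k\ve{e}_{k-1}$, where $\mY_k=\mY(i_k)$ is a symmetric matrix determined by the $k$th of a sequence of i.i.d.\ samples. We assume
\begin{equation}\label{eq:model}
\mathbf{0}\preceq\mY\preceq\mI,\qquad \rho:=\|\E\mY\|\in(0,1),\qquad\text{and put } \lambda:=1-\rho .
\end{equation}
RK is the case $\mY(i)=\mI-\va_i\va_i^\top/\|\va_i\|^2$, with $\lambda=\lambda(\mA)$. The randomized Gauss--Seidel (RGS) method~\cite{LL} has the same form, with columns in place of rows, acting on the residual in the range of $\mA$. Block Kaczmarz~\cite{NT}, sketch-and-project~\cite{GR} and their damped versions are also included. The quantity of interest is the \emph{iteration complexity}
\[
K(\epsilon,\delta):=\min\bigl\{k:\ \PP(\|\ve{e}_k\|^2>\epsilon\|\ve{e}_0\|^2)\le\delta\ \text{ for every }\ve{e}_0\bigr\}.
\]

\subsection{The baseline from Markov's inequality}
Since $\mY^2\preceq\mY$, we have $\E\|\ve{e}_k\|^2\le\rho^k\|\ve{e}_0\|^2$. Hence
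\begin{equation}\label{eq:markov}
K(\epsilon,\delta)\le\Bigl\lceil\frac{\log(1/\epsilon)+\log(1/\delta)}{\log(1/\rho)}\Bigr\rceil .
\end{equation}
Each of the two terms may be wasteful. Slow runs may be much rarer than the second term allows. The mean may also be carried by rare runs, in which case a typical run beats the first term.

To measure the latter effect, put $\mM_k:=\mY_k\cdots\mY_1$. By the Furstenberg--Kesten theorem~\cite{FK}, almost surely
\begin{equation}\label{eq:gamma}
\lim_{k\to\infty}\frac1k\log\frac1{\|\mM_k\|^2}=\gamma,\qquad
\gamma:=\lim_{k\to\infty}\frac1k\E\log\frac1{\|\mM_k\|^2}=\sup_k\frac1k\E\log\frac1{\|\mM_k\|^2}\in[0,\infty].
\end{equation}
We call $\gamma$ the \emph{almost sure rate}, and write $\gamma(\mA)$ in the case of RK. Jensen's inequality and $\E\|\mM_k\|^2\le n\rho^k$ give $\gamma\ge\lambda$. No reverse inequality holds for all matrices: RK terminates when the rows are orthogonal, and then $\gamma=\infty$.

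\subsection{Contributions}
A \emph{subsystem} is a set $T$ of samples with $\PP(T)>0$. Its contraction factor is $\rho_T:=\|\E[\mY\mid T]\|$. For RK, $T$ is a set of rows, and
\[
\PP(T)=\frac{\|\mA_T\|_F^2}{\|\mA\|_F^2},\qquad \rho_T=1-\frac{\smin^2(\mA_T)}{\|\mA_T\|_F^2}.
\]
Define
\begin{equation}\label{eq:Kstar}
K_*(\epsilon,\delta):=\sup_T\ \min\Bigl\{\frac{\log(1/\delta)}{\log(1/\PP(T))},\ \frac{\log(1/\epsilon)}{\log(1/\rho_T)}\Bigr\}.
\end{equation}
This is the longest time that the method can spend, with probability $\delta$, inside a subsystem whose own mean error bound has not yet fallen below $\epsilon$. Our first result says that, up to constants, this is the only way for a run to be slow.

\begin{theorem}\label{thm:complexity}
Assume \eqref{eq:model}. Let $0<\epsilon<1$ and $0<\delta\le1/2$, and write $K=K(\epsilon,\delta)$ and $K_*=K_*(\epsilon,\delta)$.
\begin{itemize}
\item[(a)] $K\le\lceil4K_*\rceil$. More precisely, for every $\ve{e}_0$,
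\[
\PP\bigl(\|\ve{e}_k\|^2\le\epsilon^{\,k/(2K_*)-1}\|\ve{e}_0\|^2\ \text{ for all }k\ge0\bigr)\ge1-\delta .
\]
\item[(b)] $K\ge\frac17\min\bigl\{1,\frac{\log(1/\delta)}{\log(1/\epsilon)}\bigr\}K_*$. In particular, $K\ge K_*/7$ whenever $\delta\le\epsilon$.
\item[(c)] $K\ge\frac{\lambda}{7\gamma}K_*$.
\end{itemize}
\end{theorem}

The proof, given in Section~\ref{sec:linear}, is elementary. For example, RGS on $n$ normalized columns needs $O(\lambda^{-1}\log(1/\epsilon)+n\log(1/\delta))$ iterations, so the price of confidence does not depend on the conditioning. The same argument determines the tensor parameters of~\cite{ACHLR} up to a constant in the exponent (Corollary~\ref{cor:mu}).

The harder regime is high accuracy at moderate confidence. The loss $\gamma/\lambda$ in (c) is real there, since $K\le(\gamma^{-1}+o(1))\log(1/\epsilon)$ as $\epsilon\to0$ with $\delta$ fixed. We therefore need a converse to \eqref{eq:SV} for typical runs. Our second result proves one for the standard method, with a constant that depends neither on the dimensions nor on the spectrum. It applies after an arbitrarily small change of the matrix.

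Let $n\ge2$ and let $\vv$ be a unit vector. Write each row, assumed nonzero, as
\begin{equation}\label{eq:polar}
\va_i=\|\va_i\|(\cos\theta_i\,\vu_i+\sin\theta_i\,\vv),\qquad \vu_i\perp\vv,\quad\|\vu_i\|=1,\quad|\theta_i|\le\pi/2 .
\end{equation}
The \emph{tilted matrix} $\mA_t$ is obtained by replacing every $\theta_i$ with $t\theta_i$. Thus $\mA_1=\mA$, and tilting preserves the row norms and the sampling probabilities.

\begin{theorem}\label{thm:tilt}
Let $\mA\in\R^{m\times n}$ have full column rank, with $n\ge2$, and let $\vv$ be a right singular vector for $\smin(\mA)$. For all $t\in[3/4,1]$,
\[
\|\mA_t-\mA\|_F\le\tfrac\pi2(1-t)\,\smin(\mA)\qquad\text{and}\qquad\gamma(\mA_t)\ge\lambda(\mA_t)\ge\tfrac13\lambda(\mA).
\]
For every $s\ge0$, and all $t\in[3/4,1]$ outside a set of Lebesgue measure at most $e^{-s}$,
\[
\gamma(\mA_t)\le(72+15s)\,\lambda(\mA).
\]
For each such $t$, RK on $\mA_t$ satisfies $K_*/(21(72+15s))\le K\le\lceil4K_*\rceil$ for all $\epsilon<1$ and $\delta\le1/2$.
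\end{theorem}

Beating \eqref{eq:SV} by a factor $L$ thus requires a coincidence that is exponentially rare in $L$. This leads to a smoothed analysis in the sense of~\cite{SST}.

\begin{theorem}\label{thm:smoothed}
There is a universal constant $C$ with the following property. Let $m\ge n\ge2$, $\|\bar\mA\|_F\le1$, $0<\eta\le1$ and $0<\beta\le1/2$. Let $\mA=\bar\mA+\eta\mG$, where $\mG\in\R^{m\times n}$ has independent standard Gaussian entries, and put $L:=C\log(mn/(\eta\beta))$. With probability at least $1-\beta$ over $\mG$,
\[
\lambda(\mA)\le\gamma(\mA)\le L\,\lambda(\mA),
\]
and RK on $\mA$ satisfies $K_*/(7L)\le K\le\lceil4K_*\rceil$ for all $\epsilon<1$ and $\delta\le1/2$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:projection}. Their dependence on $s$ and on $\eta$ is of optimal order (Remark~\ref{rem:sharp}).

Orthogonal rows are exceptional because exact projections can annihilate the error. One might therefore expect $\gamma\le C\lambda$ on \emph{every} problem once the steps are damped, so that each update is positive definite and close to the identity. Our last result shows that this fails at every damping level.

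\begin{theorem}\label{thm:damped}
Let $\omega,\xi\in(0,1)$. There is a finitely supported random orthogonal projection $\mH$, in some finite dimension, such that $\mY=\mI-\omega\mH$ satisfies
\[
0<\lambda\le\omega\xi\qquad\text{and}\qquad\gamma\ge(1-\xi)\cdot2\log\frac1{1-\omega}.
\]
\end{theorem}

This iteration is block Kaczmarz with step size $\omega$. For a suitable unit vector $\ve{e}_0$, its mean squared error is at least $(1-\omega\xi)^{2k}$. Yet almost every run is nearly as fast as if each step used the entire system: that case, $\mH=\mI$, gives the largest possible rate $2\log(1/(1-\omega))$. The construction is in Section~\ref{sec:damped}.

\subsection{Related work}
Upper bounds on the tails or higher moments of these iterations appear in~\cite{ACHLR,HNTW,PP}. Singular values of row submatrices, which enter \eqref{eq:Kstar}, also govern the quantile variants of RK~\cite{HNRS,Ste23}. Three lines of work are closest to ours.

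\emph{1. Moments and tails.} Chen and Powell~\cite{CP} bound moments of the RK error by iterating a worst-case one-step moment. We use the same device, together with the supermartingale argument of~\cite{ACHLR}. The new step is to compare the one-step moment with subsystems. Lower bounds on the mean error follow from~\cite[Theorem~3]{SV} and from the evolution of the mean iterate~\cite{GR,Ste21}, which we also use. The tail lower bound in~\cite[Section~2.2]{ACHLR} comes from repeating one row, which is the case $|T|=1$. Galli, Parletta and Paudice~\cite{GPP} construct particular interpolation problems on which a rare stalling event limits the confidence of stochastic gradient descent. Theorem~\ref{thm:complexity} gives a lower bound for each instance.

\emph{2. Almost sure rates.} Agaskar, Wang and Lu~\cite{AWL} introduced $\gamma$ for RK as the quenched error exponent. They observed that typical runs outperform the mean, and they proposed an approximation to $\gamma$. Almost sure upper bounds on the error are proved in~\cite{CP}. We know of no published converse to \eqref{eq:SV} for typical runs that covers arbitrary dimensions and spectra.

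\emph{3. Lower bounds on Lyapunov exponents.} The idea of complexifying a parameter and using subharmonicity is due to Herman~\cite{Her}; see also~\cite{CS}. Lemma~\ref{lem:modulus} is a version of the classical minimum modulus estimates~\cite{Lev}. Our contribution here is a deformation that preserves projections, ends at a singular system, and has complex growth of order $\lambda$. Lemm and Sutter~\cite{LS} compare the top exponent with $\lambda_{\max}(\E\log\mY)$ under gap and alignment hypotheses. Theorem~\ref{thm:damped} shows that independence and positive definiteness do not suffice for such a comparison, even up to a constant factor. Its proof turns a slow direction into a fast one, as in Kifer's example of a discontinuous exponent~\cite{Kif}. The new feature is a hierarchy of tensor factors that prevents the slow direction from returning.

\subsection{Notation}
Vectors and matrices are in boldface. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, also over $\mathbb{C}$, and $\top$ never includes conjugation. We write $\mA_T$ for the submatrix with rows in $T$, and $\smin(\mA_T)=\min_{\|\vx\|=1}\|\mA_T\vx\|$. The Lebesgue measure of $E\subset\R$ is $|E|$. In \eqref{eq:Kstar}, we take $x/0=\infty$ and $x/\infty=0$.

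\section{Linear Methods}\label{sec:linear}

Since $\E\mY\succeq\PP(T)\,\E[\mY\mid T]$, we have $\PP(T)\rho_T\le\rho$ for every subsystem. Together with the choice of the full system in \eqref{eq:Kstar}, this gives
\begin{equation}\label{eq:range}
\frac{\log(1/\epsilon)}{\log(1/\rho)}\le K_*\le\frac{\log(1/\epsilon)+\log(1/\delta)}{\log(1/\rho)}.
\end{equation}

\subsection{Bounds on the moments and tails of the error}
We first show that a large one-step moment is always explained by a subsystem.

\begin{lemma}\label{lem:onestep}
Let $\|\vx\|=1$ and $p>0$, and suppose that $\E(\vx^\top\mY\vx)^p=e^{-\ell}$ with $\ell<\infty$. Then some subsystem satisfies $\PP(T)\ge e^{-2\ell}$ and $\rho_T^p\ge e^{-2\ell}$.
\end{lemma}

\begin{proof}
Put $W:=-p\log(\vx^\top\mY\vx)\in[0,\infty]$ and $T:=\{W\le\ell+1\}$. From $e^{-\ell}\le\PP(T)+(1-\PP(T))e^{-\ell-1}$ we get
\[
\PP(T)\ge\frac{e-1}{e^{\ell+1}-1}\ge e^{-2\ell}.
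\]
The last step holds because $\log(e^{\ell+1}-1)$ has derivative at most $e/(e-1)<2$.

Let $g(t):=t/(1-e^{-t})$, with $g(0)=1$. Since $1/g(t)=\int_0^1e^{-st}\,ds$, the function $g$ is increasing and log-concave. In particular, $g(\ell+1)\le g(\ell)g(1)$. Hence
\[
\E[W\mid T]\le\E\min\{W,\ell+1\}\le g(\ell+1)\,\E[1-e^{-W}]=\frac{g(\ell+1)}{g(\ell)}\,\ell\le2\ell .
\]
By Jensen's inequality, $\rho_T\ge\E[\vx^\top\mY\vx\mid T]=\E[e^{-W/p}\mid T]\ge e^{-2\ell/p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}, Part (a)]
Let $p:=\log(1/\delta)/\log(1/\epsilon)$, so that $\epsilon^p=\delta$. Inserting the subsystem from Lemma~\ref{lem:onestep} into \eqref{eq:Kstar} gives $K_*\ge\log(1/\delta)/(2\ell)$. Therefore every unit vector satisfies
\[
\E\|\mY\vx\|^{2p}\le\E(\vx^\top\mY\vx)^p\le\delta^{1/(2K_*)}.
\]
It follows that $\delta^{-k/(2K_*)}\|\ve{e}_k\|^{2p}$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta$ it never exceeds $\delta^{-1}\|\ve{e}_0\|^{2p}$. Taking $p$th roots gives the trajectory bound. At $k=\lceil4K_*\rceil$, that bound is at most $\epsilon\|\ve{e}_0\|^2$.
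\end{proof}

\subsection{Lower bounds on the complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}, Part (b)]
Keep $p$ as above, put $c:=\min\{1,p\}/7$, and let $k<cK_*$ be a nonnegative integer. There is a subsystem with $\PP(T)^k\ge\delta^c$ and $\rho_T^k\ge\epsilon^c$. Let $\ve{e}_0$ be a unit top eigenvector of $\E[\mY\mid T]$, and condition on $i_1,\dots,i_k\in T$.

The samples remain independent, so $\ve{e}_k$ has conditional mean $\rho_T^k\ve{e}_0$. Thus $\|\ve{e}_k\|^2$ has conditional mean at least $\epsilon^{2c}$. As $\|\ve{e}_k\|\le1$, the conditional probability that $\|\ve{e}_k\|^2>\epsilon$ is at least
\[
\frac{\epsilon^{2c}-\epsilon}{1-\epsilon}\ge(1-2c)\,\epsilon^{2c}\ge\tfrac57\,\delta^{2/7}.
\]
Here we used $1-\epsilon^a\ge a(1-\epsilon)$ for $a\in[0,1]$. The unconditional probability is at least $\frac57\delta^{3/7}$, which exceeds $\delta$ because $2^{-4/7}<5/7$. Hence $K\ge cK_*$.
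\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}, Part (c)]
For $\delta\le\epsilon$, the claim follows from (b) and $\gamma\ge\lambda$. Suppose $\delta>\epsilon$, so that $K_*\le2\log(1/\epsilon)/\lambda$ by \eqref{eq:range}.

Split a run into blocks of $K$ steps. The squared error never increases, and each block multiplies it by at most $\epsilon$ with conditional probability at least $1/2$. By the strong law for bounded martingale differences, almost surely
\[
\liminf_{k\to\infty}\frac1k\log\frac1{\|\ve{e}_k\|^2}\ge\frac{\log(1/\epsilon)}{2K}.
\]
Letting $\ve{e}_0$ run through a basis gives $\gamma\ge\log(1/\epsilon)/(2K)$. Thus $K\ge\lambda K_*/(4\gamma)$.
\end{proof}

\subsection{Randomized Kaczmarz and randomized Gauss--Seidel}
Consider RK on a square nonsingular matrix, or RGS on a matrix of full column rank. Every proper subsystem has $\rho_T=1$. If $p_{\min}$ is the smallest sampling probability, then
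\[
K_*=\max\Bigl\{\frac{\log\epsilon}{\log(1-\lambda)},\ \frac{\log\delta}{\log(1-p_{\min})}\Bigr\}.
\]
For $\mA=\mI$ we have $p_{\min}=\lambda$, so \eqref{eq:markov} is sharp up to a constant when $\delta\le\epsilon$. For an ill-conditioned matrix with normalized rows or columns, $p_{\min}=1/n$ can be far larger than $\lambda$.

Redundant rows make confidence cheaper still. Suppose that $\smin^2(\mA_T)\ge c\,\smin^2(\mA)$ whenever $\PP(T)\ge1/2$. Then RK has
\[
K_*\le\max\{(c\lambda)^{-1}\log(1/\epsilon),\ \log_2(1/\delta)\}.
\]

\subsection{The $\mu_p$ parameters}
The moment bounds of~\cite{ACHLR} are stated in terms of $\mu_p:=\|\E[(\mY^\top\mY)^{\otimes p}]\|$. These parameters are also governed by subsystems.

\begin{corollary}\label{cor:mu}
Let $\mY$ be a random orthogonal projection and $p$ a positive integer. Put $\nu_p:=\sup_T\PP(T)\rho_T^p$. Then $\nu_p\le\mu_p\le\nu_p^{1/6}$.
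\end{corollary}

\begin{proof}
Here $\mu_p=\|\E\mY^{\otimes p}\|$. Test this matrix on $\vx^{\otimes p}$, where $\vx$ is a unit top eigenvector of $\E[\mY\mid T]$. Jensen's inequality gives $\mu_p\ge\E(\vx^\top\mY\vx)^p\ge\PP(T)\rho_T^p$.

Conversely, Lemma~\ref{lem:onestep} with exponent $p/2$ gives $\E\|\mY\vx\|^p\le\nu_p^{1/6}$ for every unit vector $\vx$. Iterate this bound on each standard basis vector. Since $\E\mY^{\otimes p}$ is symmetric,
\[
\mu_p^k=\|\E\mM_k^{\otimes p}\|\le\E\|\mM_k\|^p\le n^{p/2+1}\nu_p^{k/6}.
\]
Take $k$th roots and let $k\to\infty$.
\end{proof}

\section{Projection Methods}\label{sec:projection}

At $t=0$ the tilted matrix annihilates $\vv$, so the error $\vv$ is never reduced. We will see that for complex $t$ the product of $k$ updates has norm at most $e^{O(k\lambda)}$ on a fixed disc. An analytic function that equals $1$ at the origin and grows this slowly can be much smaller than $e^{-O(k\lambda)}$ only on a thin set.

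\subsection{A minimum modulus estimate}

\begin{lemma}\label{lem:modulus}
Let $F$ be entire, with $|F|\le1$ on the closed unit disc and $F(0)\ne0$. For every measurable $E\subset[3/4,1]$ with $|E|>0$,
\[
\frac1{|E|}\int_E\log\frac1{|F(t^2/3)|}\,dt\le\Bigl(5.4+\log\frac1{|E|}\Bigr)\log\frac1{|F(0)|}.
\]
\end{lemma}

\begin{proof}
Let $\zeta_j$ be the zeros of $F$ in the open disc, listed with multiplicity. Put $c_j:=\log(1/|\zeta_j|)$ and $s_j(x):=|x-\zeta_j|/|1-\bar\zeta_jx|$. Divide $F$ by the corresponding finite Blaschke product and apply the maximum principle. This gives
\[
\log\frac1{|F(x)|}=h(x)+\sum_j\log\frac1{s_j(x)},
\]
where $h\ge0$ is harmonic in the open disc. In particular, $D:=\log(1/|F(0)|)=h(0)+\sum_jc_j$.

Let $|x|\le1/3$. Harnack's inequality gives $h(x)\le2h(0)$. The hyperbolic distance from $x$ to $\zeta_j$ is $\log\frac{1+s_j}{1-s_j}$, so the triangle inequality gives
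\[
\frac{1-s_j}{1+s_j}\le\frac{1+|x|}{1-|x|}\cdot\frac{1-|\zeta_j|}{1+|\zeta_j|}\le2\tanh(c_j/2)\le c_j .
\]
The inequality $s\log(1/s)\le1-s$ rearranges to $\log\frac1s\le\frac{1-s}{1+s}\bigl(2+\log\frac1s\bigr)$. Combining these facts,
\begin{equation}\label{eq:green}
\log\frac1{|F(x)|}\le2D+\sum_jc_j\log\frac1{s_j(x)} .
\end{equation}

Write $3\zeta_j=z_j^2$ with $\operatorname{Re}z_j\ge0$. For $t\in[3/4,1]$,
\[
s_j(t^2/3)\ge\tfrac14|t-z_j|\,|t+z_j|\ge\tfrac3{16}|t-\operatorname{Re}z_j| .
\]
Among sets of measure $|E|$, the average of $\log(1/|t-a|)$ is largest on the interval centered at $a$, where it equals $\log(2e/|E|)$. So the average of $\log(1/s_j(t^2/3))$ over $E$ is at most $\log\frac{32e}{3|E|}\le3.4+\log\frac1{|E|}$. Average \eqref{eq:green} and use $\sum_jc_j\le D$.
\end{proof}

\subsection{Bounds on the almost sure rate}
We extend tilting to all projection methods. Fix any unit vector $\vv$. Every nonzero orthogonal projection can be written as
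\begin{equation}\label{eq:split}
\mY=\mQ+\vw\vw^\top,\qquad\vw=\cos\theta\,\vv-\sin\theta\,\vu,\qquad|\theta|\le\pi/2 .
\end{equation}
Here $\vu\perp\vv$ is a unit vector, or zero if $\theta=0$, and $\mQ$ is an orthogonal projection with $\mQ\vv=\mQ\vu=\mathbf{0}$. To see this, take $\vw=\mY\vv/\|\mY\vv\|$, or any unit vector in the range of $\mY$ if $\mY\vv=\mathbf{0}$. Note that
\begin{equation}\label{eq:angle}
\theta^2\le\tfrac{\pi^2}4\sin^2\theta=\tfrac{\pi^2}4\,\vv^\top(\mI-\mY)\vv .
\end{equation}
For $z\in\mathbb{C}$, define
\[
\mY^{(z)}:=\mQ+\vw(z)\vw(z)^\top,\qquad\vw(z):=\cos(z\theta)\,\vv-\sin(z\theta)\,\vu .
\]
For real $z$ this is again an orthogonal projection. For the row \eqref{eq:polar} we may take $\theta=\theta_i$, $\vu=\vu_i$ and $\mQ=\mI-\vu_i\vu_i^\top-\vv\vv^\top$. Then $\mY^{(t)}$ is the RK update for $\mA_t$.

\begin{theorem}\label{thm:general}
Let $\mY$ be a random nonzero orthogonal projection, written as in \eqref{eq:split}. Let $\gamma(t)$ be the almost sure rate for $\mY^{(t)}$. For every $s\ge0$,
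\[
\bigl|\{t\in[3/4,1]:\ \gamma(t)>(29+6s)\,\E\theta^2\}\bigr|\le e^{-s}.
\]
\end{theorem}

\begin{proof}
Fix a realization of $\mY_1,\dots,\mY_k$, and let $\Theta_k$ be the sum of the squares of their angles. Consider the entire function
\[
f(z):=\vv^\top\mY_k^{(z)}\cdots\mY_1^{(z)}\vv .
\]
Each $\mY_j^{(0)}$ fixes $\vv$, so $f(0)=1$. Conjugation by the reflection $2\vv\vv^\top-\mI$ takes $\mY^{(z)}$ to $\mY^{(-z)}$, so $f$ is even. The two summands of $\mY^{(z)}$ act on orthogonal subspaces, so
\[
\|\mY^{(z)}\|=|\cos z\theta|^2+|\sin z\theta|^2=\cosh(2\theta\operatorname{Im}z)\le\exp\bigl(2\theta^2(\operatorname{Im}z)^2\bigr).
\]
Since $2(\operatorname{Im}z)^2=|z|^2-\operatorname{Re}(z^2)$, we obtain $|f(z)|\le\exp\bigl(\Theta_k(|z|^2-\operatorname{Re}(z^2))\bigr)$.

Because $f$ is even, the function
\[
F(x):=f(\sqrt{3x})\,e^{3\Theta_k(x-1)}
\]
is entire. It satisfies $|F(x)|\le e^{3\Theta_k(|x|-1)}$ and $F(0)=e^{-3\Theta_k}$. For $t\in[3/4,1]$ we also have $\log(1/|f(t)|)\le\log(1/|F(t^2/3)|)-2\Theta_k$. Lemma~\ref{lem:modulus} now gives, for every $E\subset[3/4,1]$ of positive measure,
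\begin{equation}\label{eq:pathwise}
\frac1{|E|}\int_E\log\frac1{|f(t)|^2}\,dt\le\Bigl(29+6\log\frac1{|E|}\Bigr)\Theta_k .
\end{equation}

For real $t$ we have $|f(t)|\le\|\mY_k^{(t)}\cdots\mY_1^{(t)}\|\le1$. Take expectations in \eqref{eq:pathwise}, divide by $k$, and apply Tonelli's theorem, Fatou's lemma and \eqref{eq:gamma}. The result is
\[
\frac1{|E|}\int_E\gamma(t)\,dt\le\Bigl(29+6\log\frac1{|E|}\Bigr)\E\theta^2 .
\]
If the set in the statement had measure greater than $e^{-s}$, choosing it as $E$ would contradict this inequality.
\end{proof}

For RK, write $\Theta(\mA):=\E\theta^2=\sum_i\|\va_i\|^2\theta_i^2/\|\mA\|_F^2$. By \eqref{eq:angle},
\begin{equation}\label{eq:Theta}
\Theta(\mA)\le\frac{\pi^2}4\cdot\frac{\|\mA\vv\|^2}{\|\mA\|_F^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
Here \eqref{eq:Theta} reads $\Theta(\mA)\le\frac{\pi^2}4\lambda(\mA)$. Tilting moves row $i$ by at most $(1-t)|\theta_i|\|\va_i\|$, which gives the bound on $\|\mA_t-\mA\|_F$. Hence $\smin(\mA_t)\ge(1-\pi/8)\smin(\mA)$. The Frobenius norm is unchanged and $(1-\pi/8)^2>1/3$, so $\lambda(\mA_t)\ge\lambda(\mA)/3$.

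The upper bound on $\gamma(\mA_t)$ follows from Theorem~\ref{thm:general}, since $\frac{\pi^2}4(29+6s)\le72+15s$. The last claim follows from Theorem~\ref{thm:complexity}.
\end{proof}

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:general} applies equally to RGS and to block methods. If $\vv$ is a top eigenvector of $\E\mY$, then $\E\theta^2\le\frac{\pi^2}4\lambda$. The theorem also holds for the damped updates $(1-\omega)\mI+\omega\mY^{(t)}$ with any fixed $\omega\in(0,1)$, because the three properties of $f$ used in the proof are preserved.
\end{remark}

\subsection{Smoothed analysis}
A very small tilt barely changes the law of a Gaussian matrix. The difficulty is that the relevant direction $\vv$ depends on the matrix. We handle this by revealing almost all of the noise first.

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
Set
\[
b:=\frac\beta4,\qquad r:=\frac{b\,\eta}{n^{3/2}},\qquad\tau:=\frac r2\sqrt{\frac b{mn}},\qquad h:=\frac{b\,\tau^2}{6mn},\qquad s:=\log\frac1{bh}.
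\]
Then $\tau<\eta$, $h<1/4$ and $s=O(\log(mn/(\eta\beta)))$. Write $\mA=\mB+\tau\mG'$ with $\mB=\bar\mA+\sqrt{\eta^2-\tau^2}\,\mG''$, where $\mG'$ and $\mG''$ are independent standard Gaussian matrices. Let $\vv$ be a right singular vector for $\smin(\mB)$, chosen measurably. All angles and tilts below refer to this $\vv$.

\emph{Step 1: $\vv$ is a slow direction for $\mA$.} If $\smin(\mA)\le r$, then some column lies within $\sqrt n\,r$ of the span of the others. Given the other columns, its inner product with a unit normal to that span is Gaussian with variance $\eta^2$. A union bound gives $\PP(\smin(\mA)\le r)\le n^{3/2}r/\eta=b$. By Markov's inequality, $\PP(\tau\|\mG'\|_F>r/2)\le b$. Outside these two events,
\[
\|\mA\vv\|\le\smin(\mB)+r/2\le\smin(\mA)+r\le2\smin(\mA),
\]
and \eqref{eq:Theta} gives $\Theta(\mA)\le\pi^2\lambda(\mA)$.

\emph{Step 2: tilting nearly preserves the law.} Condition on $\mB$, whose rows we denote by $\ve{b}_i$, and on all $\|\va_i\|$ and $\vu_i$. The angles $\theta_i$ are then independent, with densities on $(-\pi/2,\pi/2)$ given by
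\[
g_i(\theta)\propto(\cos\theta)^{n-2}\exp\bigl(\tau^{-2}\|\va_i\|\langle\cos\theta\,\vu_i+\sin\theta\,\vv,\ \ve{b}_i\rangle\bigr).
\]
Let $t\in[1-h,1]$. The density of $t\theta_i$ at the point $t\theta$ is $g_i(\theta)/t$. Since $\cos\theta\le\cos t\theta$, $|\theta-t\theta|\le2h$ and $1/t\le e^{2h}$,
\[
g_i(\theta)/t\le g_i(t\theta)\exp\bigl(2h+2h\tau^{-2}\|\va_i\|\|\ve{b}_i\|\bigr).
\]
So the conditional law of $\mA_t$ is at most $e^{hR}$ times that of $\mA$, where $R:=2m+2\tau^{-2}\|\mA\|_F\|\mB\|_F$. Their total variation distance is therefore at most $1-e^{-hR}\le hR$. Both $\E\|\mA\|_F^2$ and $\E\|\mB\|_F^2$ are at most $1+mn$, so $\E R\le6mn/\tau^2$. Thus, for any set $\mathcal{B}$ of matrices depending measurably on $\mB$,
\begin{equation}\label{eq:TV}
\PP(\mA\in\mathcal{B})\le\PP(\mA_t\in\mathcal{B})+b .
\end{equation}

\emph{Step 3: averaging over the tilt.} Take $\mathcal{B}:=\{\mathbf{X}:\gamma(\mathbf{X})>2(29+6s)\Theta(\mathbf{X})\}$, which is Borel by \eqref{eq:gamma}. We have $\Theta(\mA_t)=t^2\Theta(\mA)\ge\Theta(\mA)/2$. So, for every realization, Theorem~\ref{thm:general} shows that the set of $t\in[1-h,1]$ with $\mA_t\in\mathcal{B}$ has measure at most $e^{-s}=bh$. Averaging \eqref{eq:TV} over this interval gives $\PP(\mA\in\mathcal{B})\le2b$.

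With probability at least $1-4b=1-\beta$, we conclude that $\gamma(\mA)\le2\pi^2(29+6s)\lambda(\mA)$. Theorem~\ref{thm:complexity} completes the proof.
\end{proof}

\begin{remark}\label{rem:sharp}
Take two rows in $\R^2$ at angle $\phi$, sampled with probabilities $p_1$ and $p_2$. Each change of row multiplies the error norm by $|\cos\phi|$, so $\gamma=4p_1p_2\log(1/|\cos\phi|)$. For $\mA=\mI$ and $\vv=(1,1)/\sqrt2$, this gives $\gamma(\mA_t)=-\log\cos(\pi t/2)$. Hence the linear growth in $s$ in Theorem~\ref{thm:tilt} is necessary. For $\bar\mA=\mI/\sqrt2$, it gives $\gamma(\mA)\sim\log(1/\eta)$ as $\eta\to0$. Hence the factor $\log(1/\eta)$ in Theorem~\ref{thm:smoothed} is necessary.
\end{remark}

\section{Damped Methods}\label{sec:damped}

We now prove Theorem~\ref{thm:damped}. Almost every step of our iteration damps all directions except one, $\vv$. The remaining, rare steps act on the factors of a tensor product. Once in a long while, one factor turns the error exactly orthogonal to $\vv$. Before that factor is disturbed again, a slower one does the same, and so on through longer and longer time scales. This relay has positive probability of continuing forever, although the total frequency of the rare steps is arbitrarily small.

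\subsection{The updates}
Fix $\omega\in(0,1)$ and let $\ve{c}=(1,0)^\top$. For $\va=(\cos\phi,\sin\phi)^\top$,
\[
(\mI-\omega\va\va^\top)\ve{c}=(1-\omega\cos^2\phi,\ -\omega\cos\phi\sin\phi)^\top .
\]
The angle through which $\ve{c}$ turns is continuous in $\phi$. It is zero at $\phi=0$ and nonzero at $\phi=\pi/4$. So, for a large enough integer $L$, some $\phi$ produces a turn of exactly $\pi/(2L)$. Repeating this step in rotated frames gives unit vectors $\va_1,\dots,\va_L\in\R^2$ such that $\va_1^\top\ve{c}\ne0$ and
\begin{equation}\label{eq:turn}
\ve{c}^\top(\mI-\omega\va_L\va_L^\top)\cdots(\mI-\omega\va_1\va_1^\top)\ve{c}=0 .
\end{equation}

We use an alphabet consisting of the letter $0$ and the pairs $(i,r)$, with \emph{factor} $i\ge1$ and \emph{mark} $r\in\{1,\dots,L\}$. For an integer $d$, chosen at the end, work in $(\R^2)^{\otimes d}$ and put $\vv:=\ve{c}^{\otimes d}$. Define orthogonal projections
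\[
\mH_0:=\mI-\vv\vv^\top,\qquad\mH_{(i,r)}:=\mI_2^{\otimes(i-1)}\otimes\va_r\va_r^\top\otimes\mI_2^{\otimes(d-i)}\quad(i\le d).
\]

Let $w=w_1\cdots w_k$ be a word, and let $Z$ be the set of positions at which it has the letter $0$. Call two positions in $Z$ \emph{blocked} if, for some $i$, the letters with factor $i$ strictly between them are exactly $(i,1),\dots,(i,L)$, in this order. Let $S$ be a random subset of $Z$ that contains each element independently with probability $\omega$. Define
\[
u(w):=\PP_S(\text{no two consecutive elements of $S$ are blocked})\in(0,1].
\]
This quantity does not depend on $d$.

\begin{lemma}\label{lem:word}
If $w$ uses only factors $i\le d$, then $\|(\mI-\omega\mH_{w_k})\cdots(\mI-\omega\mH_{w_1})\|\le u(w)$.
\end{lemma}

\begin{proof}
We have $\mI-\omega\mH_0=(1-\omega)\mI+\omega\vv\vv^\top$. So the product equals $\E_S\mM^S$, where $\mM^S$ is obtained by placing $\vv\vv^\top$ at the positions in $S$ and $\mI$ at those in $Z\setminus S$. Each $\mM^S$ has norm at most $1$.

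Between two consecutive elements of $S$, the matrices in $\mM^S$ multiply to a tensor product $\mathbf{W}_1\otimes\cdots\otimes\mathbf{W}_d$. Hence $\mM^S$ contains the scalar factor $\prod_i\ve{c}^\top\mathbf{W}_i\ve{c}$. If the two elements are blocked, this scalar vanishes by \eqref{eq:turn}, and $\mM^S=\mathbf{0}$.
\end{proof}

\subsection{The sampling distribution}

\begin{lemma}\label{lem:relay}
For every $\xi\in(0,1)$ there is a fully supported distribution on the alphabet, giving the letter $0$ probability $p_0>1-\xi$, such that an i.i.d.\ sequence of letters almost surely satisfies
\[
\liminf_{k\to\infty}\frac1k\log\frac1{u(w_1\cdots w_k)}\ge p_0\log\frac1{1-\omega}.
\]
\end{lemma}

\begin{proof}
Put $\kappa:=\xi/8$. For each $j\ge0$, assign $j+1$ factors the type $(j,+)$ and another $j+1$ factors the type $(j,-)$, so that every factor has exactly one type. Generate letters with independent Poisson clocks on $\R$. The letter $0$ has a clock of rate $1$. Each factor of type $(j,\pm)$ has a clock of rate $\kappa2^{-j}$, and each of its rings carries an independent uniform mark. The total rate is
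\[
1+2\kappa\sum_{j\ge0}(j+1)2^{-j}=1+\xi .
\]
The rings at positive times therefore form an i.i.d.\ sequence $w_1,w_2,\dots$ with $p_0=1/(1+\xi)>1-\xi$.

Call an integer $z$ a \emph{barrier} if the following three conditions hold.
\begin{itemize}
\item[(i)] The clock of the letter $0$ does not ring in $[z-1,z+1]$.
\item[(ii)] For every $j\ge0$, some factor of type $(j,+)$ rings exactly $L$ times in $[z-2^{j+1},z+2^{j+1}]$, with marks $1,\dots,L$ in order, and all these rings lie in $(z,z+2^j)$.
\item[(iii)] For every $j\ge0$, the same holds for some factor of type $(j,-)$, with $(z-2^j,z)$ in place of $(z,z+2^j)$.
\end{itemize}
A given factor meets its requirement with probability $q:=e^{-4\kappa}\kappa^L/(L!\,L^L)$, which does not depend on $j$. By independence,
\[
\PP(z\text{ is a barrier})=e^{-2}\prod_{j\ge0}\bigl(1-(1-q)^{j+1}\bigr)^2>0 .
\]

Any two occurrences of the letter $0$ on opposite sides of a barrier are blocked. Indeed, let their times be $s<z<t$. By (i), there is $j\ge0$ with $2^j\le\max\{z-s,t-z\}<2^{j+1}$. The interval $(s,t)$ lies in $[z-2^{j+1},z+2^{j+1}]$ and contains $(z,z+2^j)$ or $(z-2^j,z)$. So (ii) or (iii) supplies a blocking factor.

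The clocks are ergodic under the unit time shift. By the ergodic theorem, the positive barriers $z_1<z_2<\cdots$ almost surely form an infinite sequence, and $z_i/i$ has a finite positive limit. Let $N(t)$ count all rings in $(0,t]$. Then $N(z_i)/i$ also has a finite positive limit, so $N(z_{i+1})-N(z_i)=o(i)$. The barriers thus cut $w_1\cdots w_k$ into at most $k$ nonempty pieces, the longest of which has length $g_k=o(k)$.

If $S$ meets two different pieces, then two consecutive elements of $S$ lie on opposite sides of a barrier, and they are blocked. The probability that $S$ lies inside one given piece is at most $(1-\omega)^{|Z|-g_k}$. Therefore
\[
u(w_1\cdots w_k)\le k\,(1-\omega)^{|Z|-g_k}.
\]
Since $|Z|/k\to p_0$ almost surely, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:damped}]
Take the distribution from Lemma~\ref{lem:relay}. By Fatou's lemma, there is a $k$ such that $w=w_1\cdots w_k$ satisfies
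\[
\E\log\frac1{u(w)}>(1-\xi)\,k\log\frac1{1-\omega}.
\]
Let $\Omega_d$ be the event that $w$ uses only factors $i\le d$. By monotone convergence, for some $d\ge1$ the same inequality holds with $\E[\mathbf{1}_{\Omega_d}\log(1/u(w))]$ on the left. Fix this $d$. Define $\mH$ by sampling a letter, replacing it with $0$ if its factor exceeds $d$, and taking the corresponding projection.

We always have $\|\mM_k\|\le1$, and on $\Omega_d$ we have $\|\mM_k\|\le u(w)$ by Lemma~\ref{lem:word}. The supremum formula in \eqref{eq:gamma} gives
\[
\gamma\ge\frac2k\,\E\Bigl[\mathbf{1}_{\Omega_d}\log\frac1{u(w)}\Bigr]\ge(1-\xi)\cdot2\log\frac1{1-\omega}.
\]

Since $\mH_0\vv=\mathbf{0}$, we have $\lambda=\omega\lambda_{\min}(\E\mH)\le\omega\,\vv^\top(\E\mH)\vv\le\omega(1-p_0)\le\omega\xi$. Finally, the kernel of $\mH_0$ is spanned by $\vv$, and $\mH_{(1,1)}\vv\ne\mathbf{0}$. So $\E\mH$ is positive definite, and $\lambda>0$.
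\end{proof}

\begin{remark}
The speedup relies on the exact cancellation \eqref{eq:turn}. By Remark~\ref{rem:scope}, tilting this example brings its almost sure rate down to at most $(72+15s)\xi$, except on a set of tilts of measure at most $e^{-s}$.
\end{remark}

\section{Conclusions}

At high confidence, the complexity of these methods is determined on every instance by the subsystem formula \eqref{eq:Kstar}. At moderate confidence, the formula remains valid as long as the almost sure rate is comparable to $\lambda$. For the standard RK method, this holds after most small tilts of any matrix, and up to a logarithm after a Gaussian perturbation. It does not hold for all problems in the class \eqref{eq:model}, however strongly the steps are damped.

Two questions remain open. Theorems~\ref{thm:tilt} and~\ref{thm:smoothed} do not decide whether a prescribed matrix is exceptional, and their perturbations need not preserve sparsity, so a checkable criterion would be useful. The construction in Theorem~\ref{thm:damped} uses large blocks and a very large dimension. We do not know whether damped RK with \emph{single} rows satisfies $\gamma\le C(\omega)\lambda$ for every matrix.

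\end{document}
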